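# On the Consistency of Data Partitions: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning with hidden subpopulations calls for a sample-based estimate of how much a data partition helps prediction. The main theorem of Hong et al. (2024) bounds the error of such an estimate by $m\sqrt{2\log(1/\delta)/N}+4K R_N(G)$. We give a short proof with the same constants. The error is a difference of two points of a single random interval, and one coupling identity bounds the expected length of that interval. McDiarmid's inequality, applied once, is the only cited tool. The argument works for the Rademacher complexity as defined in that paper, without the absolute values that its proof requires. We also make explicit the expressiveness assumptions used in the original proof, show that some such assumption is necessary, and give a sufficient condition that does not depend on the sample.

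## 1 Introduction

A training set often mixes subpopulations that follow different prediction rules. Scatter and HarmonizE (SHE) (Hong et al., 2024) looks for them by choosing a partition that maximizes the information that inputs carry about labels within each part. Its main guarantee, Thm. 3.3 of that paper, says that the optimized training objective estimates this information. We call it the *SHE bound*.

Proving the bound involves two difficulties. First, the estimate is a difference of two optimized losses, one with access to the input and one without, and its error may have either sign. Second, the partition changes the predictor from sample to sample, whereas the bound involves the complexity of a single predictor. The original proof carries both losses and the partition through a ghost-sample symmetrization, splits the result into four suprema, and then removes the extra structure.

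We address each difficulty with one observation. Input-free predictors form a subfamily of the hypothesis space, so both estimation errors lie in the same interval (*Enclose*). Membership in a subpopulation can be built into the random signs, which makes the deviation on that subpopulation exactly a conditional mean of the ordinary Rademacher process (*Couple*). Our contributions are as follows:

- We prove the SHE bound with its original constants and confidence level, using one short lemma and one application of McDiarmid's inequality (Thm. 3.3, Appx. B.1 and B.2).
- The same proof gives more. It uses the smaller Rademacher complexity without absolute values, and it covers misspecified hypothesis spaces and randomized partitions.
- Separately, we show that the printed bound needs expressiveness assumptions (Sec. 4), and we replace the sample-dependent one by a fixed condition on the hypothesis space (Prop. 3.4).

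## 2 Related Work

We review the closest bounds and the origins of the techniques. Tab. 1 compares the two proofs of the SHE bound.

**Estimating Predictive Information.** Xu et al. (2020, Thm. 1) bound the estimation error of predictive $\mathcal V$-information by Rademacher complexity, with confidence $1-2\delta$. They also introduce *optional ignorance*, the requirement that input-free predictors belong to the model family. Liu et al. (2023) treat a supremum over partitions, using a larger function class that includes the partition weights, with confidence $1-2(K+1)\delta$. Hong et al. (2024) treat a fixed partition with confidence $1-\delta$. Theirs is the only earlier proof of the SHE bound that we know.

**Symmetrization and Contraction.** The standard route to such bounds combines concentration and symmetrization (Bartlett & Mendelson, 2002), and removes bounded weights by the contraction principle (Ledoux & Talagrand, 1991, Ch. 4). The oscillation of an empirical process is also a standard tool for excess risk (Koltchinskii, 2006). Closest to our coupling is Lem. 4.1 of Wang & Mao (2023). In the supersample setting of Steinke & Zakynthinou (2020), it writes the expected generalization gap as twice a correlation with random signs. The unweighted case of our Lem. 3.2 is a conditional form of that identity. We add the weight by biasing the signs, which is the convexity idea behind the contraction principle.

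Table 1: The steps of the two proofs. Equation numbers in the middle column refer to Hong et al. (2024).

| Step | Hong et al. (2024) | This paper |
|---|---|---|
| Reduction | Four infima merged into one supremum, Eq. (18) | Two points of one interval |
| Input-free loss | A second process, symmetrized and compared with the first | No separate estimate |
| Expectation | Ten-step chain with swapping and a four-way split, Eq. (23) | One identity, then a supremum |
| Removing the partition | An implicit contraction step in Eq. (23) | Part of the same identity |
| Concentration | McDiarmid | McDiarmid |
| Complexity obtained | With absolute values | Without absolute values |

## 3 Method

### 3.1 Problem Formulation

Let $(X,Y)$ take values in $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{1,\dots,C\}$. Fix a partition $\nu:\mathcal X\times\mathcal Y\to\{1,\dots,K\}$ and put $S=\nu(X,Y)$. Parts of probability zero are discarded. Let $P$ be the law of $Z=(X,Y,S)$, and let $\mathcal D=(Z_i)_{i=1}^N$ be an i.i.d. sample. We write $Ph=\mathbb E h(Z)$ and $P_Nh=\frac1N\sum_i h(Z_i)$.

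The hypothesis space $\mathcal H$ consists of maps from $\mathcal X$ to distributions on $\mathcal Y$, with $\log h^y(x)>-m$ for all $h\in\mathcal H$, $x$ and $y$. Let $G=\{(x,y)\mapsto\log h^y(x):h\in\mathcal H\}$, with Rademacher complexity $R_N(G)$ (Appx. A.2). For $f=(f_1,\dots,f_K)\in\mathcal H^K$, define

$$\ell_f(x,y,s)=-\log f_s^y(x),\qquad L(f)=P\ell_f,\qquad \hat L(f)=P_N\ell_f .$$

The SHE risk is $\hat{\mathcal R}(f,\nu;\mathcal D)=\hat L(f)-\hat H_{\mathcal D}(Y|S)$, where $\hat H_{\mathcal D}$ is the empirical entropy. Let $f^\dagger$ minimize it over $\mathcal H^K$. With $I(X;Y;S)=I(X;Y|S)-I(X;Y)$ and $B=-I(X;Y)$, the estimation error is

$$\begin{aligned}\Delta&:=I(X;Y;S)-\big(-\hat{\mathcal R}(f^\dagger,\nu;\mathcal D)+B\big)\\&=\Big[\inf_{\mathcal H^K}\hat L-H(Y|X,S)\Big]-\Big[\hat H_{\mathcal D}(Y|S)-H(Y|S)\Big].\end{aligned}\tag{1}$$

The SHE bound states that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,

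$$|\Delta|\le\frac{m}{\sqrt N}\sqrt{-2\log\delta}+4K\cdot R_N(G).\tag{2}$$

**Assumptions of the original proof.** Hong et al. treat input-free predictors as members of $\mathcal H$ in their Eq. (23). Accordingly, let $\mathcal H_0\subseteq\mathcal H$ be the set of constant predictors, assumed nonempty. Define the approximation errors

$$\alpha=\inf_{\mathcal H^K}L-H(Y|X,S),\qquad \alpha_0=\inf_{\mathcal H_0^K}L-H(Y|S),\qquad \hat\alpha_0=\inf_{\mathcal H_0^K}\hat L-\hat H_{\mathcal D}(Y|S).$$

Their Eq. (18) replaces the three entropies by these three infima, using items 2–4 of their Cor. C.2. It therefore assumes

$$\alpha=\alpha_0=\hat\alpha_0=0.\tag{3}$$

This holds when $\mathcal H$ contains the relevant true and empirical label distributions (Appx. A.1). The assumption is absent from the printed statement, but Eq. (2) is false if it is simply dropped (Sec. 4). We prove an inequality that does not need Eq. (3) and becomes Eq. (2) under it.

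### 3.2 Motivation

Suppose that $\hat L-L$ takes all its values in $[u,v]$. Replacing $L$ by $\hat L$ then shifts the optimal loss of *every* subfamily by an amount in $[u,v]$. An information estimate is a difference of two optimal losses, so it shifts by at most $v-u$ in either direction. One nonnegative number thus controls both losses and both signs of the error.

### 3.3 Enclose and Couple

**Enclose.** We work with the smallest such interval.

**Definition 3.1** (Deviation Interval)**.** Let $d(f)=\hat L(f)-L(f)$. The deviation interval is $J=[\inf_{\mathcal H^K}d,\ \sup_{\mathcal H^K}d]$, and $W$ denotes its length.

**Couple.** The length $W$ is a sum of $2K$ one-sided deviations, one for each subpopulation and sign. The next lemma bounds all of them. Its proof is in Appx. B.1.

**Lemma 3.2.** *For every measurable function $a$ of $Z$ with values in $[-1,1]$,*

$$\mathbb E\sup_{g\in G}\,(P_N-P)(ag)\le 2R_N(G).$$

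**Consistency.** The lemma gives $\mathbb EW\le 4KR_N(G)$, and concentration of $W$ gives the main result.

**Theorem 3.3.** *In the setting of Sec. 3.1, without assuming Eq. (3), for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\big|\Delta-(\alpha-\alpha_0+\hat\alpha_0)\big|\ \le\ W\ \le\ \frac{m}{\sqrt N}\sqrt{-2\log\delta}+4K\cdot R_N(G).$$

*In particular, on this event the SHE bound (2) holds whenever Eq. (3) does.*

The proof is in Appx. B.2.

**A condition independent of the sample.** The assumption $\hat\alpha_0=0$ inherited from the original proof depends on $\mathcal D$. For $C\ge2$ it cannot hold for every sample: if all labels agree, the empirical entropy is zero, while every loss is at least $-\log(1-e^{-m})$. The following supplement, which Thm. 3.3 does not rely on, avoids this assumption at no cost in the constants.

**Proposition 3.4.** *Suppose that, for every $s$, $\mathcal H$ contains the posterior $x\mapsto p(\cdot|x,s)$ and every constant predictor $q$ satisfying $q(y)\ge p(s,y)/4$ for all $y$. Then, for every $N$ and $\delta\in(0,1)$, Eq. (2) holds with probability at least $1-\delta$.*

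For example, the condition on constant predictors holds if $\min_{s,y}p(s,y)>4e^{-m}$ and $\mathcal H$ contains all constant predictors with entries above $e^{-m}$. The proof is in Appx. B.3.

**Discussion.** The proofs never use that $S$ is a function of $(X,Y)$, so they also cover randomized partitions. The bound on $W$ uses only that the log-predictions lie in an interval of length $m$. Taking $K=1$ therefore also recovers Thm. 1 of Xu et al. (2020), with confidence $1-\delta$ in place of $1-2\delta$.

## 4 Analysis of the Assumptions

Two examples show that Eq. (2) does not follow from the bound $\log h^y(x)>-m$ alone.

**Effect of the posterior approximation.** Let $X,Y$ be independent fair bits, and partition the data according to $X\oplus Y$. Then $I(X;Y|S)=\log2$ and $\hat H_{\mathcal D}(Y|S)\le\log 2$. Every admissible loss is at least $\eta=-\log(1-e^{-m})>0$, so $\Delta\ge\eta$ for every sample. On this four-point space $R_N(G)=O(N^{-1/2})$. Hence Eq. (2) fails for large $N$, whichever admissible $\mathcal H$ is used. Thm. 3.3 still applies, with $\alpha\ge\eta$.

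**Effect of the constant predictors.** Let $K=1$, and let $Y$ be uniform on $C$ classes and independent of $X$. Let $\mathcal H$ contain only the uniform predictor, and put $m=1+\log C$. Then $\alpha=\alpha_0=0$, but

$$\Delta=\log C-\hat H_{\mathcal D}(Y)\ge\log C-\log N.$$

Here $R_N(G)=0$, and the version with absolute values is at most $(\log C)/\sqrt N$. For $N=100$ and $\delta=e^{-2}$, the right side of Eq. (2) is at most $0.2+0.6\log C$ under either definition. So Eq. (2) fails for large $C$, even though $\mathcal H$ contains the true distribution.

## 5 Conclusion

The error of the SHE objective is controlled by the length of one interval. A coupling bounds the mean of this length, and McDiarmid's inequality bounds its upper tail. This proves the SHE bound with its original constants and identifies the correction needed when the hypothesis space is misspecified.

# Appendix

## A Supplementary Equations

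### A.1 Entropy and Log Loss

Write $p_s=p(\cdot|s)$. Let $\hat p(s)$ be the empirical frequency of part $s$, and let $\hat p_s$ be its empirical label distribution, with $\hat p_s=p_s$ if the part is unobserved. Then $\hat H_{\mathcal D}(Y|S)=-\sum_s\hat p(s)\sum_y\hat p_s(y)\log\hat p_s(y)$. For $f\in\mathcal H^K$ and $q\in\mathcal H_0^K$, expanding the logarithms gives

$$\begin{aligned}L(f)&=H(Y|X,S)+\mathbb E\,\mathrm{KL}\big(p(\cdot|X,S)\,\|\,f_S(X)\big),\\ L(q)&=H(Y|S)+\textstyle\sum_sp(s)\,\mathrm{KL}(p_s\|q_s),\\ \hat L(q)&=\hat H_{\mathcal D}(Y|S)+\textstyle\sum_s\hat p(s)\,\mathrm{KL}(\hat p_s\|q_s).\end{aligned}\tag{4}$$

Thus $\alpha$, $\alpha_0$ and $\hat\alpha_0$ vanish when $\mathcal H$ contains all the $p(\cdot|\cdot,s)$, all the $p_s$ and all the $\hat p_s$, respectively.

### A.2 Rademacher Complexity

As in Eqs. (9)–(10) of Hong et al. (2024),

$$R_N(G)=\mathbb E\sup_{g\in G}\frac1N\sum_{i=1}^N\sigma_ig(U_i),$$

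where the $U_i\sim P$ and the uniform signs $\sigma_i$ are all independent, and $g$ ignores the coordinate $s$. Putting an absolute value inside the supremum can only increase this quantity, so our results hold for that definition too. As usual, suprema are assumed measurable.

### A.3 McDiarmid's Inequality

Let $\Phi$ be a function of $N$ independent variables that changes by at most $c$ when any one variable is changed. Then, for $t>0$,

$$\Pr(\Phi>\mathbb E\Phi+t)\le\exp\big(-2t^2/(Nc^2)\big)$$

(McDiarmid, 1989).

## B Theoretical Proofs

### B.1 Proof of Lem. 3.2

*Proof.* Given $\mathcal D$, do the following independently for each $i$. Draw a uniform sign $\varepsilon_i$. Set $U_i=Z_i$ if $\varepsilon_i=+1$, and let $U_i$ be a fresh draw from $P$ otherwise. Then draw $\sigma_i\in\{-1,+1\}$ with conditional mean $\varepsilon_ia(U_i)$.

Given either value of $\varepsilon_i$, the point $U_i$ has law $P$. So $U_i$ is independent of $\varepsilon_i$, and $\mathbb E[\sigma_i|U_i]=0$. Hence $\sigma_i$ is a uniform sign independent of $U_i$, and the independent pairs $(U_i,\sigma_i)$ have the law in Appx. A.2.

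With $\mathcal D$ held fixed, averaging over the two values of $\varepsilon_i$ gives $\mathbb E[\sigma_ig(U_i)\,|\,\mathcal D]=\frac12(ag)(Z_i)-\frac12P(ag)$. Therefore, for every $g\in G$,

$$(P_N-P)(ag)=2\,\mathbb E\Big[\frac1N\sum_{i=1}^N\sigma_ig(U_i)\,\Big|\,\mathcal D\Big].$$

Bound the average inside the brackets by its supremum over $G$. Then take the supremum on the left and the expectation over $\mathcal D$. □

### B.2 Proof of Thm. 3.3

*Proof.* **Enclosure.** On $\mathcal H^K$ we have $L+\inf d\le\hat L\le L+\sup d$. Taking infima over any nonempty $\mathcal F\subseteq\mathcal H^K$ gives

$$\inf_{\mathcal F}\hat L-\inf_{\mathcal F}L\in J.\tag{5}$$

By Eq. (1),

$$\Delta-(\alpha-\alpha_0+\hat\alpha_0)=\Big[\inf_{\mathcal H^K}\hat L-\inf_{\mathcal H^K}L\Big]-\Big[\inf_{\mathcal H_0^K}\hat L-\inf_{\mathcal H_0^K}L\Big].$$

Both brackets lie in $J$, so their difference has absolute value at most $W$.

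**Mean.** Let $\mathbf 1_s$ be the indicator of $S=s$. The loss $\ell_f$ equals $-\sum_s\mathbf 1_sg_s$, where $g_1,\dots,g_K$ range freely over $G$. Hence

$$W=\sup d+\sup(-d)=\sum_{s=1}^K\ \sum_{a=\pm\mathbf 1_s}\ \sup_{g\in G}\,(P_N-P)(ag),$$

and Lem. 3.2 gives $\mathbb EW\le4KR_N(G)$.

**Tail.** We also have $W=\sup_{f,f'}(P_N-P)(\ell_f-\ell_{f'})$, with $|\ell_f-\ell_{f'}|\le m$. Changing one sample therefore changes $W$ by at most $2m/N$. By McDiarmid's inequality, $W\le\mathbb EW+m\sqrt{2\log(1/\delta)/N}$ with probability at least $1-\delta$. □

### B.3 Proof of Prop. 3.4

*Proof.* By Thm. 3.3, it suffices to show that $|\Delta|\le W$ for every sample. Since $\alpha=0$, Eq. (5) places the first bracket of Eq. (1) in $J$. We show that the second bracket also lies in $J$.

Put $\theta_s=p(s)/4$ and $q_s=\theta_sp_s+(1-\theta_s)\hat p_s$. Both $p_s$ and $q_s$ are at least $p(s,\cdot)/4$ entrywise. They therefore belong to $\mathcal H_0$ and, in particular, have positive entries. Let

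$$T_s=\sum_y\frac{(p_s(y)-\hat p_s(y))^2}{q_s(y)}.$$

The inequality $\log u\le u-1$ gives

$$\mathrm{KL}(\hat p_s\|q_s)\le\sum_y\frac{(\hat p_s(y)-q_s(y))^2}{q_s(y)}=\theta_s^2T_s.$$

Taylor's theorem for $u\log u$ gives $u\log(u/v)-u+v\ge(u-v)^2/(2\max\{u,v\})$ for $u,v>0$. Since $\max\{p_s(y),q_s(y)\}\le q_s(y)/\theta_s$, summing over $y$ yields

$$\mathrm{KL}(p_s\|q_s)\ge\tfrac12\theta_s(1-\theta_s)^2T_s.$$

Using $p(s)=4\theta_s$ and $\theta_s\le\frac14$, we obtain

$$p(s)\,\mathrm{KL}(p_s\|q_s)\ \ge\ 2(1-\theta_s)^2\theta_s^2T_s\ \ge\ \theta_s^2T_s\ \ge\ \hat p(s)\,\mathrm{KL}(\hat p_s\|q_s).$$

Summing over $s$ and applying Eq. (4) gives the first inequality in

$$d(q_1,\dots,q_K)\ \le\ \hat H_{\mathcal D}(Y|S)-H(Y|S)\ \le\ d(p_1,\dots,p_K).$$

The second follows from Eq. (4) and $\mathrm{KL}\ge0$. Both outer terms lie in $J$, so the middle term does too. □

## C Limitations and Future Explorations

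As in the original proof, the partition is fixed before the sample is drawn. A guarantee for a partition learned from the same sample must also account for the family of candidate partitions, as in Liu et al. (2023). The condition in Prop. 3.4 is sufficient, and we have not determined the smallest family of constant predictors for which Eq. (2) holds.
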